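\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,algorithm,algorithmic}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}

\title{Repeated Subspace Sweeps\\ Break the Noise Floor in Certified Unlearning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Block-wise noisy fine-tuning certifies unlearning for arbitrary losses by sweeping once through orthogonal blocks of parameters. Its certificate needs a per-step noise variance proportional to $\log(1/\delta)$, however many steps are taken. We show that $J$ sweeps of geometrically growing length reduce this dependence to $\log^{1/J}(1/\delta)$, and that a doubling schedule reduces it to $(\log\log(1/\delta))^2$. The update rule is unchanged, and the bounds depend on neither the dimension nor the number of blocks. Without weight decay both rates are optimal: we construct losses on which a smaller order of noise violates the guarantee itself. With weight decay, $O(\log\log\log(1/\delta))$ sufficiently long sweeps allow a noise level independent of $\delta$. The certificate is proved with Gaussian hypercontractivity.
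\end{abstract}

\section{Introduction}

A certified unlearning method turns a trained model into one that is statistically indistinguishable from a model produced without the deleted data. Noisy fine-tuning (NFT) \cite{K} achieves this with no assumption on the loss. It takes gradient steps on the retained data with learning rate $\gamma$, clips the gradients to norm $C_1$, and adds Gaussian noise of variance $\sigma^2$. The noise is the main obstacle to its use.

Dolgova and Stich \cite{DS} apply NFT to one orthogonal block of parameters after another. Their main theorem states that the R\'enyi losses of the blocks add up, so this sweep keeps the budget of NFT. They also identify a noise floor. If the trained and retrained models are within distance $\Delta$ and there is no weight decay, their certificate requires
\begin{equation}\label{eq:floor}
\sigma^2\ \ge\ 16\,\frac{\gamma C_1\Delta}{\eps}\,\Lambda,
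\qquad \Lambda:=\frac{\log(1/\delta)}{\eps},
\end{equation}
for any number of steps. They note that this is a limit of the proof technique, and leave open whether another algorithm or analysis can do better.

We answer this question by determining how the necessary noise depends on the number of sweeps. Our contributions are the following.
\begin{itemize}[leftmargin=12pt,itemsep=1pt]
\item \textbf{Certification.} We prove a certificate for any number $J$ of sweeps (Theorem~\ref{thm:main}). For $J=1$ it gives the budget of \cite{DS} under weaker hypotheses. Further sweeps decrease the budget.
\item \textbf{Smaller noise.} A geometric schedule replaces $\Lambda$ in \eqref{eq:floor} by $O(J^2\Lambda^{1/J})$, and hence by $O(\log^2\Lambda)$, when $\gamma C_1\le\Delta$ and $\Lambda\ge2$. The same relative gain holds with weight decay (Corollary~\ref{cor:geom}), where long sweeps can also remove the dependence on $\delta$ (Corollary~\ref{cor:decay}).
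\item \textbf{Optimality.} Without weight decay, the exponent $1/J$ is optimal for every $J$ once there are more than $J$ blocks. The rate $(\log\log(1/\delta))^2$ is optimal over all schedules (Theorem~\ref{thm:lower}). These lower bounds hold for the output distributions, so they apply to every analysis.
\end{itemize}

\section{Preliminaries and Problem Statement}

\textbf{Setup.} Let $\hat x,\hat x'\in\mathbb R^d$ be the models trained on the full data and on the retained data. As in \cite{K,DS}, we compare the unlearning procedure started at $\hat x$ with the same procedure started at $\hat x'$. Only the final model is released. Write $P_x$ for its law when the starting point is $x$.

\begin{definition}\label{def:ind}
A procedure is \emph{$(\Delta,\eps,\delta)$-indistinguishable} if $P_x(O)\le e^\eps P_{x'}(O)+\delta$ for every measurable $O$ and all $x,x'$ with $\|x-x'\|\le\Delta$.
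\end{definition}

Suppose that $\Pr[\|\hat x-\hat x'\|\le\Delta]\ge1-\rho$ under some coupling, which is the proximity condition of \cite{DS}. Conditioning on $(\hat x,\hat x')$ shows that Definition~\ref{def:ind} implies $(\eps,\delta+\rho)$-unlearning in the sense of \cite{K}. If the model is first clipped to norm $C_0$, we may take $\Delta=2C_0$ and $\rho=0$.

Fix a weight decay $\lambda\ge0$ with $\alpha:=1-\gamma\lambda\in(0,1]$, and block clipping radii $c_1,\dots,c_k>0$ with $\sum_ic_i^2=C_1^2$. Let $\Pi_c$ denote projection onto the centered ball of radius $c$.

\begin{definition}[Sweep \cite{DS}]\label{def:sweep}
Choose an orthogonal matrix $[A_1\cdots A_k]$ with nonempty blocks, and write the model as $x=\sum_iA_iB_i$. A \emph{sweep of length $T$} visits $i=1,\dots,k$ in order and applies the update
\[
B_i\leftarrow\alpha B_i-\gamma\,\Pi_{c_i}(A_i^\top g)+\xi,\qquad \xi\sim\cN(0,\sigma^2I),
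\]
$T$ times to block $i$, with the other blocks frozen. Here $g$ is the gradient of the current retained mini-batch loss at the current model. A \emph{schedule} $(T_1,\dots,T_J)$ is a succession of sweeps of these lengths.
\end{definition}

Block-wise NFT is the case $J=1$, and ordinary NFT is the case $k=1$. Throughout, $s:=\gamma C_1$, $L:=\log(1/\delta)$, $t_j:=T_1+\dots+T_j$, and
\[
S(T):=\sum_{t=0}^{T-1}\alpha^t,\quad N(T):=\sum_{t=0}^{T-1}\alpha^{2t},\quad
\kappa(T):=\frac{sS(T)}{\sigma\sqrt{N(T)}},\quad
\mu(T):=\frac{\alpha^T\Delta}{\sigma\sqrt{N(T)}}+2\kappa(T).
\]

\section{Algorithm Motivation}

\subsection{The floor of a single sweep}

Theorem~4.2 of \cite{DS} certifies one sweep with $\eps=\sum_i\eps_i^{\text{r\'enyi}}+L/(q-1)$. If the initial gap in block $i$ is $z_i$, their optimized shifts give
\[
\eps_i^{\text{r\'enyi}}=\frac{q\,(\alpha^Tz_i+2\gamma c_iS(T))^2}{2\sigma^2N(T)}.
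\]
For their even split $z_i=\Delta/\sqrt k$, $c_i=C_1/\sqrt k$, the sum equals $q\mu(T)^2/2$. The best order $q$ then gives
\begin{equation}\label{eq:old}
\eps=\tfrac12\mu(T)^2+\mu(T)\sqrt{2L},\qquad\text{which forces}\qquad \tfrac12\mu(T)^2\le\frac{\eps}{4\Lambda}.
\end{equation}
For $\lambda=0$ we have $\mu(T)^2=(\Delta+2sT)^2/(\sigma^2T)\ge8s\Delta/\sigma^2$, and \eqref{eq:floor} follows.

\subsection{Necessity of revisiting the blocks}

\begin{theorem}[Per-step noise lower bounds]\label{thm:lower}
Let $\lambda=0$. Fix the blocks, their order and a schedule $(T_1,\dots,T_J)$. Suppose that the schedule is $(\Delta,\eps,\delta)$-indistinguishable for every sequence of smooth mini-batch losses.
\begin{enumerate}[label=(\alph*),leftmargin=20pt]
\item If $k\ge J+1$, $c_i=C_1/\sqrt k$, $\eps\ge1$ and $\Lambda\ge4^{J+2}$, then
\[
\sigma^2\ \ge\ \frac{\gamma C_1\Delta}{32J^{3/2}\eps}\Bigl(\frac{\Lambda}{16}\Bigr)^{1/J}.
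\]
\item For all $k,J\ge1$ and $\eps>0$, if $\delta$ is below a threshold depending only on $\eps$ and $\Delta/(\gamma c_1)$, then
\[
\sigma^2\ \ge\ \frac{\gamma c_1\Delta}{2048\,\eps}\bigl(\log\log(1/\delta)\bigr)^2.
\]
\end{enumerate}
\end{theorem}

The proofs are in Appendices~\ref{app:lba} and~\ref{app:lbb}.

\textbf{Interpretation.} Part (a) with $J=1$ shows that, in its range, the floor \eqref{eq:floor} is correct up to a constant for the algorithm of \cite{DS}. A larger gain requires a different schedule.

\textbf{Intuition.} During the first sweep, the blocks that have not yet been visited hold a noiseless record of the starting point. The gradient can read this record and copy it into the active block. In later sweeps it can read only a noisy record. This suggests a short first sweep, followed by longer sweeps as the record fades.

\section{Algorithm}

\subsection{Multi-sweep noisy fine-tuning}

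Algorithm~\ref{alg} repeats the sweep so that the elapsed time $t_j$ grows geometrically.

\begin{algorithm}[h]
\caption{Multi-sweep noisy fine-tuning}\label{alg}
\begin{algorithmic}[1]
\REQUIRE model $\hat x$; parameters $\gamma,\lambda,\Delta,c_1,\dots,c_k$; integers $J,T_1\ge1$; budget with $\Lambda>1$.
\STATE Set $M=\lceil\Lambda^{1/J}\rceil$ and $T_j=(M-1)M^{j-2}T_1$ for $2\le j\le J$.
\STATE Choose $\sigma$ so that $\frac12\mu(T_1)^2\le\eps/(5J^2M)$.
\FOR{$j=1,\dots,J$}
\STATE Perform a sweep of length $T_j$.
\ENDFOR
\STATE Optionally fine-tune on the retained data without noise.
\end{algorithmic}
\end{algorithm}

\begin{remark}\label{rem:general}
Our upper bounds allow more freedom than Definition~\ref{def:sweep}. The blocks may be chosen anew at the start of each sweep, as a measurable function of the current model. The vector $g$ may be any measurable function of the iterates of the current sweep, which permits momentum that is reset between sweeps. Both rules may also use the retained data, the step index, and auxiliary randomness independent of the noise and the starting point.
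\end{remark}

\subsection{Theoretical guarantees}

\begin{theorem}[Multi-sweep certificate]\label{thm:main}
For any schedule $(T_1,\dots,T_J)$ and $\delta\in(0,1)$, put
\[
\eta_j:=\Bigl(\sum_{i\le j}\kappa(T_i)^2\Bigr)^{1/2},\qquad r_j:=\alpha^{T_j}\sqrt{N(t_{j-1})/N(t_j)}\quad(j\ge2).
\]
Define $H_J:=\sqrt{2L}$ and, for $j=J,\dots,2$,
\begin{equation}\label{eq:rec}
H_{j-1}:=\min\Bigl\{H_j,\ r_j(H_j+\eta_j)+2\sqrt{\eta_jH_j}+\eta_{j-1}\Bigr\}.
\end{equation}
For all losses, all blocks and every dimension, the schedule is $(\Delta,\eps_J,\delta)$-indistinguishable with
\begin{equation}\label{eq:new}
\eps_J=\tfrac12\mu(T_1)^2+\mu(T_1)\,H_1.
\end{equation}
\end{theorem}

Thus $H_1\le\sqrt{2L}$ takes the place of $\sqrt{2L}$ in \eqref{eq:old}. For $J=1$ the two budgets agree, but \eqref{eq:new} does not need the initial gap to split evenly among the blocks, and it permits blocks that depend on the trained model.

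\subsection{Proof sketch of Theorem~\ref{thm:main}}

We condition the run on an output event of probability at least $\delta$. This changes the law of the final model by at most $L$ in relative entropy. We show that it changes the law after the first sweep by at most $H_1^2/2$. Only this smaller change has to be paid for when we switch the starting point.

Write $P\approx_\eta Q$ if the R\'enyi divergences $D_q(P\|Q)$ and $D_q(Q\|P)$ are at most $q\eta^2/2$ for all $q>1$. Put $h(R\|P):=\sqrt{2\KL(R\|P)}$. The argument uses three lemmas. The first is a form of the weak triangle inequality for R\'enyi divergence \cite{Mir,RW}.

\begin{lemma}[Change of reference]\label{lem:tri}
If $P\approx_\eta Q$, then $h(R\|Q)\le h(R\|P)+\eta$ for every law $R$. In particular, $\sqrt{2\log(1/Q(O))}\le\sqrt{2\log(1/P(O))}+\eta$ for every event $O$.
\end{lemma}

The second uses the idea of postponing shifts from \cite{FMTT,K}. It is the only step in which the blocks appear.

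\begin{lemma}[A sweep is close to a Gaussian step]\label{lem:sweep}
The law $K_x$ of the model after a sweep of length $T$ from $x$ satisfies $K_x\approx_{\kappa(T)}\cN(\alpha^Tx,\sigma^2N(T)I_d)$.
\end{lemma}

The third follows from Nelson's hypercontractivity theorem \cite{Nel}, through the duality between such inequalities and entropy inequalities \cite{CC}. We use Nelson's theorem in its two-function form. Let $X,Y$ be jointly Gaussian standard vectors with cross-covariance $rI_d$, and let $p,p'>1$ satisfy $(p-1)(p'-1)\ge r^2$. Then $\E[f(X)g(Y)]\le\|f(X)\|_p\|g(Y)\|_{p'}$ for all $f,g\ge0$.

\begin{lemma}[Entropy contraction]\label{lem:hyper}
Let $G$ be the law of such a pair, with $0<r<1$. Let $R$ be a law on pairs with $h(R\|G)<\infty$. With subscripts denoting marginals,
\[
h(R_1\|G_1)\le r\,h(R\|G)+\sqrt{h(R\|G)^2-h(R_2\|G_2)^2}.
\]
\end{lemma}

\begin{proof}
Write $a=h(R_1\|G_1)$, $b=h(R_2\|G_2)$, $n=h(R\|G)$ and $w=\sqrt{n^2-b^2}$. For $t>0$ take $p=1+r^2/t$, $p'=1+t$, $f=(dR_1/dG_1)^{1/p}$ and $g=(dR_2/dG_2)^{1/p'}$. Nelson's theorem gives $\E_G[fg]\le1$. The Donsker--Varadhan inequality
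\begin{equation}\label{eq:dv}
\E_R\varphi\le\KL(R\|G)+\log\E_Ge^\varphi,
\end{equation}
applied to $\varphi=\log(fg)$, yields $a^2/p+b^2/p'\le n^2$. Hence
\[
a^2\le\Bigl(1+\frac{r^2}t\Bigr)\frac{tn^2+w^2}{1+t}\le r^2n^2+w^2+tn^2+\frac{r^2w^2}{t}.
\]
The infimum of the right side over $t>0$ is $(rn+w)^2$.
\end{proof}

For a Markov chain conditioned on its output, two consecutive states have the same relative entropy as the later state alone. The square root in Lemma~\ref{lem:hyper} would therefore vanish if the chain were exactly Gaussian. Lemmas~\ref{lem:tri} and~\ref{lem:sweep} bound it for the actual chain, which gives \eqref{eq:rec}. The full proof is in Appendix~\ref{app:main}.

\subsection{Schedule design strategies}

The following two corollaries are proved in Appendix~\ref{app:cor}.

\begin{corollary}[Geometric schedules]\label{cor:geom}
Algorithm~\ref{alg} is $(\Delta,\eps,\delta)$-indistinguishable. In particular, for $\lambda=0$ and $T_1=\lceil\Delta/(2s)\rceil$ it suffices that
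\[
\sigma^2\ \ge\ 20\,\frac{\gamma C_1(\Delta+2\gamma C_1)}{\eps}\,J^2\bigl\lceil\Lambda^{1/J}\bigr\rceil .
\]
\end{corollary}

Since $\mu(T_1)^2$ is proportional to $1/\sigma^2$, line~2 of Algorithm~\ref{alg} compares directly with \eqref{eq:old}. For any $\gamma,\lambda,C_1,\Delta,T_1$, the factor $4\Lambda$ in the variance is replaced by $5J^2\lceil\Lambda^{1/J}\rceil$. The choice $J=\lceil\log_2\Lambda\rceil$ gives the doubling schedule $(T_1,T_1,2T_1,4T_1,\dots)$. It has factor $10\lceil\log_2\Lambda\rceil^2$ and takes fewer than $\Lambda T_1$ steps per block.

\textbf{Optimal rates.} Let $\lambda=0$, fix $\gamma,C_1,\Delta,\eps$ and $k$ blocks with equal radii, and let $\delta\to0$. Corollary~\ref{cor:geom} and Theorem~\ref{thm:lower} show that the least variance valid for all losses is
\[
\Theta\bigl(\log^{1/J}(1/\delta)\bigr)\ \text{ with $J<k$ sweeps},\qquad
\Theta\bigl((\log\log(1/\delta))^2\bigr)\ \text{ with any number of sweeps}.
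\]
For $\eps<1$, the first lower bound follows from part (a) at $\eps=1$. The second rate includes $k=1$, so it is also the optimal rate for ordinary NFT.

\textbf{Weight decay.} When $\lambda\Delta\ge2C_1$, the floor of \cite[Theorem~3.1]{DS} is at least $8\gamma(2-\gamma\lambda)C_1^2\Lambda/(\lambda\eps)$. A few long sweeps remove the factor $\Lambda$.

\begin{corollary}[Long sweeps]\label{cor:decay}
Let $\lambda>0$, $\Lambda\ge1$, $J\ge\log_2\log_2(92\Lambda)$ and
\[
\sigma^2\ge\frac{46\,\gamma(2-\gamma\lambda)C_1^2}{\lambda\eps}.
\]
For every $\Delta$ and all sufficiently large $T$, the schedule of $J$ sweeps of length $T$ is $(\Delta,\eps,\delta)$-indistinguishable.
\end{corollary}

\subsection{Calibration and cost}

At a given budget, evaluating \eqref{eq:rec} gives better constants than the corollaries. Table~\ref{tab} shows two examples. The gain in the first row is of the size that a sharper conversion to $(\eps,\delta)$ could also provide. It grows without bound with $\Lambda$.

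\begin{table}[h]
\centering
\caption{Certified noise for $\lambda=0$ and $\Delta=4s$. The second column is optimized over $T$.}\label{tab}
\smallskip
\begin{tabular}{ccccc}
\toprule
$(\eps,\delta)$ & $\sigma/s$ needed by \eqref{eq:old} & Schedule & $\sigma/s$ sufficient by \eqref{eq:new} & $H_1$\\
\midrule
$(1,10^{-5})$ & $>27.7$ & $(1,11)$ & $21$ & $<3.27$\\
$(0.1,10^{-10})$ & $>384$ & $(1,11,132)$ & $110$ & $<1.79$\\
\bottomrule
\end{tabular}
\end{table}

The saving is in the noise per step, and it costs a factor $M^{J-1}$ in the number of noisy steps. For $\lambda=0$ and fixed $J$, the accumulated variance $\sigma^2t_J$ stays within a constant factor of that of a single sweep. The same order of total noise is thus accompanied by about $\Lambda^{1-1/J}$ times as many gradient steps. We claim no noise reduction when $\Lambda\le1$, which includes the large budgets in the experiments of \cite{DS}.

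\section{Conclusion}

The noise floor of block-wise noisy fine-tuning comes from visiting each block only once. Without weight decay, $J$ sweeps replace $\log(1/\delta)$ by its $J$-th root, down to a final rate of $(\log\log(1/\delta))^2$, and both rates are optimal. Our upper and lower bounds for $J$ sweeps differ by a factor polynomial in $J$, and we have not determined the optimal dependence on $\eps$ as $\eps\to0$. The effect of these schedules on test accuracy remains to be measured.

\begin{thebibliography}{99}\small
\bibitem{AT} J. Altschuler and K. Talwar. Privacy of noisy stochastic gradient descent: more iterations without more privacy loss. NeurIPS, 2022.
\bibitem{Ann} M. S. M. S. Annamalai. It's our loss: no privacy amplification for hidden state DP-SGD with non-convex loss. AISec, 2024.
\bibitem{AD} S. Asoodeh and M. Diaz. Privacy loss of noisy stochastic gradient descent might converge even for non-convex losses. arXiv:2305.09903.
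\bibitem{BBGG} B. Balle, G. Barthe, M. Gaboardi and J. Geumlek. Privacy amplification by mixing and diffusion mechanisms. NeurIPS, 2019.
\bibitem{BAC} H. Benarroch, J. Atif and O. Capp\'e. Counterfactual certification for sequential unlearning with long-run performance guarantees. arXiv:2610.17993.
\bibitem{BSA} J. Bok, W. Su and J. Altschuler. Shifted interpolation for differential privacy. ICML, 2024.
\bibitem{CC} E. Carlen and D. Cordero-Erausquin. Subadditivity of the entropy and its relation to Brascamp--Lieb type inequalities. Geom. Funct. Anal. 19, 2009.
\bibitem{Chien} E. Chien, H. Wang, Z. Chen and P. Li. Langevin unlearning: a new perspective of noisy gradient descent for machine unlearning. NeurIPS, 2024.
\bibitem{DS} P. Dolgova and S. U. Stich. Sequential subspace noise injection prevents accuracy collapse in certified unlearning. arXiv:2601.05134.
\bibitem{FMTT} V. Feldman, I. Mironov, K. Talwar and A. Thakurta. Privacy amplification by iteration. FOCS, 2018.
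\bibitem{HMS} C. Heinzler, K. Malihi and A. Sanyal. Less noise, same certificate: retain sensitivity for unlearning. arXiv:2603.03172.
\bibitem{K} A. Koloskova, Y. Allouah, A. Jha, R. Guerraoui and S. Koyejo. Certified unlearning for neural networks. ICML, 2025.
\bibitem{Mir} I. Mironov. R\'enyi differential privacy. CSF, 2017.
\bibitem{Nel} E. Nelson. The free Markoff field. J. Funct. Anal. 12, 1973.
\bibitem{RW} P. Ren and F.-Y. Wang. Bi-coupling method and applications. arXiv:2302.13500.
\bibitem{SKK} S. Sarmasarkar, A. Koloskova and S. Koyejo. Auditing of unlearning algorithms. arXiv:2607.05898.
\bibitem{VW} S. Vempala and A. Wibisono. Rapid convergence of the unadjusted Langevin algorithm: isoperimetry suffices. NeurIPS, 2019.
\end{thebibliography}

\appendix

\section{Related work}

\paragraph{Certified unlearning.} The closest works are \cite{K}, which introduced NFT, and \cite{DS}, from which we take the sweep and the proximity condition. The NFT certificate is restated in concentrated and Gaussian form for auditing in \cite{SKK}. Other recent work uses Lipschitz gradient maps \cite{BAC} or sensitivity bounds adapted to the retained data \cite{HMS}. A better bound on $\Delta$ can be used directly in our certificate.

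\paragraph{Amplification by iteration and mixing.} Shifted divergences \cite{FMTT,AT} and shifted interpolation \cite{BSA} compare an iteration with a Gaussian mechanism whose parameter is proportional to $1/\sigma$. For NFT, such a comparison leads to variance proportional to $\log(1/\delta)$. Contraction coefficients give amplification for arbitrary losses when the iterates are projected onto a bounded set \cite{BBGG,AD,K}. Our iterates are not projected. Log-Sobolev inequalities and hypercontractivity have been used for R\'enyi bounds on Langevin dynamics \cite{VW,Chien}. We need hypercontractivity only for the Gaussian reference chain. Losses designed to store private information in the parameters appear in \cite{Ann}, and our lower bounds are in the same spirit.

\section{Proofs}

We use three standard facts \cite{Mir}. First, $\cN(a,\tau^2I)\approx_{\|a-b\|/\tau}\cN(b,\tau^2I)$. Second, $\approx_\eta$ is preserved by post-processing. Third, if the $i$-th conditional laws of two processes are related by $\approx_{\kappa_i}$ for every history, then their joint laws are related by $\approx_\eta$ with $\eta^2=\sum_i\kappa_i^2$ (adaptive composition).

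\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

We fix the auxiliary randomness of Remark~\ref{rem:general} to the same value in both runs. The conclusions are preserved when we average over it.

\begin{proof}[Proof of Lemma~\ref{lem:tri}]
Assume $\KL(R\|P)<\infty$. Apply \eqref{eq:dv} with reference $P$ and $\varphi=(q-1)\log(dP/dQ)$. This gives
\[
\KL(R\|Q)=\KL(R\|P)+\E_R\log\frac{dP}{dQ}\le\frac q{q-1}\KL(R\|P)+D_q(P\|Q).
\]
So $h(R\|Q)^2\le\frac q{q-1}h(R\|P)^2+q\eta^2$, and the infimum over $q>1$ is $(h(R\|P)+\eta)^2$. For the second claim take $R=P(\cdot\mid O)$. Then $\KL(R\|P)=\log(1/P(O))$ and $\KL(R\|Q)\ge\log(1/Q(O))$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sweep}]
Given $x$, the blocks are fixed. Abbreviate $S=S(T)$ and $N=N(T)$, and put $w_t=\alpha^{T-1-t}$ for $0\le t<T$. Let $\xi_{i,t}$ and $u_{i,t}$ be the noise and the gradient term in step $t$ of block $i$. Then $\|u_{i,t}\|\le\gamma c_i$, and $u_{i,t}$ is determined before $\xi_{i,t}$ is drawn. The output is
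\[
\alpha^Tx+\sum_iA_i\sum_tw_t(\xi_{i,t}+u_{i,t}).
\]
Since $w_t$ is nondecreasing, the probability vector $(w_t^2/N)_t$ stochastically dominates $(w_t/S)_t$. Hence there is a coupling $\pi(t,t')$, supported on $t\le t'$, with marginals $w_t/S$ and $w_{t'}^2/N$. Define
\[
a_{i,t'}:=\frac S{w_{t'}}\sum_{t\le t'}\pi(t,t')u_{i,t},\qquad \zeta_{i,t}:=\xi_{i,t}+a_{i,t}.
\]
Then $\sum_tw_ta_{i,t}=\sum_tw_tu_{i,t}$ and $\|a_{i,t}\|\le\gamma c_iSw_t/N$. The output therefore equals $\alpha^Tx+\sum_iA_i\sum_tw_t\zeta_{i,t}$.

List the pairs $(i,t)$ in order of execution. By induction, the earlier $\zeta$'s determine the earlier $\xi$'s, and so they determine $a_{i,t}$. Given the earlier $\zeta$'s, the law of $\zeta_{i,t}$ is $\cN(a_{i,t},\sigma^2I)$. By adaptive composition, the law of $\zeta$ is related by $\approx_\eta$ to that of independent $\cN(0,\sigma^2I)$ vectors, where
\[
\eta^2=\sum_{i,t}\frac{\gamma^2c_i^2S^2w_t^2}{\sigma^2N^2}=\kappa(T)^2.
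\]
The affine map from $\zeta$ to the output sends the latter law to $\cN(\alpha^Tx,\sigma^2NI_d)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $X_j$ be the model after sweep $j$. The sequence $(X_j)$ is a Markov chain whose kernels do not depend on the starting point. Let $P$ and $Q$ be the laws of $(X_1,\dots,X_J)$ started from $x$ and $x'$. Let $G$ and $G'$ be the corresponding laws for the Gaussian kernels $y\mapsto\cN(\alpha^{T_j}y,\sigma^2N(T_j)I_d)$. Subscripts denote marginals. Lemma~\ref{lem:sweep} and adaptive composition give
\begin{equation}\label{eq:close}
P_{1,\dots,j}\approx_{\eta_j}G_{1,\dots,j}.
\end{equation}
Under $G$, the covariance of $X_j$ is $\sigma^2N(t_j)I_d$. After centering and scaling, $(X_{j-1},X_j)$ is a standard Gaussian pair with correlation $r_j$.

Final fine-tuning is post-processing, so it suffices to consider events $O=\{X_J\in B\}$. If $P(O)<\delta$ there is nothing to prove. Otherwise put
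\[
R:=P(\cdot\mid O),\qquad h_j:=h(R_j\|P_j),\qquad \phi_j(y):=\Pr[O\mid X_j=y].
\]
The function $\phi_j$ is defined by the kernels, so it is the same for $P$ and $Q$. By the Markov property, the density of $R_{1,\dots,j}$ with respect to $P_{1,\dots,j}$ is $\phi_j(X_j)/P(O)$. Consequently,
\begin{equation}\label{eq:markov}
h_{j-1}\le h(R_{j-1,j}\|P_{j-1,j})=h_j,\qquad h_J\le\sqrt{2L}.
\end{equation}

\emph{Step 1: $h_j\le H_j$ for all $j$.} Suppose first that $h_j\ge\eta_j$. Lemma~\ref{lem:tri}, \eqref{eq:close} and \eqref{eq:markov} give
\[
h(R_{j-1,j}\|G_{j-1,j})\le h_j+\eta_j,\quad
h(R_j\|G_j)\ge h_j-\eta_j,\quad
h_{j-1}\le h(R_{j-1}\|G_{j-1})+\eta_{j-1}.
\]
Since $(h_j+\eta_j)^2-(h_j-\eta_j)^2=4\eta_jh_j$, Lemma~\ref{lem:hyper} yields
\[
h_{j-1}\le r_j(h_j+\eta_j)+2\sqrt{\eta_jh_j}+\eta_{j-1}.
\]
If $h_j<\eta_j$, the same inequality holds because $h_{j-1}\le h_j\le\sqrt{\eta_jh_j}$. The right side of \eqref{eq:rec} is nondecreasing in $H_j$, so the claim follows by backward induction.

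\emph{Step 2: changing the starting point.} Write $\mu=\mu(T_1)$ and $\kappa=\kappa(T_1)$. We have $P_1\approx_\kappa G_1\approx_{\mu-2\kappa}G_1'\approx_\kappa Q_1$. Three applications of Lemma~\ref{lem:tri} give $h(R_1\|Q_1)\le h_1+\mu$. Now apply \eqref{eq:dv} to $R_1$, with reference $Q_1$ and $\varphi=\log\phi_1$:
\[
\log Q(O)\ \ge\ \E_{R_1}\log\phi_1-\KL(R_1\|Q_1)\ \ge\ \log P(O)+\frac{h_1^2}2-\frac{(h_1+\mu)^2}2 .
\]
Thus $\log(P(O)/Q(O))\le\mu^2/2+\mu h_1\le\eps_J$.
\end{proof}

\subsection{Proofs of Corollaries~\ref{cor:geom} and~\ref{cor:decay}}\label{app:cor}

\begin{proof}[Proof of Corollary~\ref{cor:geom}]
Here $M\ge2$ and $t_j=M^{j-1}T_1$. The quantity $\alpha^{2T_j}N(t_{j-1})$ is the sum of the $t_{j-1}$ smallest terms of $N(t_j)$. Hence $r_j^2\le t_{j-1}/t_j=1/M$.

For an integer $m\ge1$ we have $S(mT)=S(T)\sum_{l<m}\alpha^{lT}$ and $N(mT)=N(T)\sum_{l<m}\alpha^{2lT}$. By Cauchy--Schwarz, $\kappa(mT)^2\le m\kappa(T)^2$. With $\mu=\mu(T_1)\ge2\kappa(T_1)$, it follows that
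\[
\eta_j\le b_j:=\tfrac12\mu M^{(j-1)/2}.
\]
Put $u_j=H_j/b_j$. Dividing \eqref{eq:rec} by $b_{j-1}$ gives
\[
u_{j-1}\le u_j+2\sqrt{Mu_j}+2\le\bigl(\sqrt{u_j}+\sqrt M\bigr)^2.
\]
Therefore $\sqrt{u_1}\le\sqrt{u_J}+(J-1)\sqrt M$.

Let $\beta=\mu^2/2\le\eps/(5J^2M)$, so that $\eps_J=\beta+\beta u_1$. Since $L\le\eps M^J$,
\[
\beta u_J=\sqrt{4\beta L/M^{J-1}}\le\frac{2\eps}{\sqrt5\,J}.
\]
With $a=(2/\sqrt5)^{1/2}<1$ we obtain
\[
\sqrt{\beta u_1/\eps}\le\frac a{\sqrt J}+\frac{1-1/J}{\sqrt5}\le\frac a{\sqrt J}+a^2\Bigl(1-\frac1{\sqrt J}\Bigr)\le a.
\]
Hence $\eps_J\le(1/10+2/\sqrt5)\eps<\eps$. For $\lambda=0$ and $T_1=\lceil\Delta/(2s)\rceil$ we have $\beta\le8s^2T_1/\sigma^2\le4s(\Delta+2s)/\sigma^2$, which gives the stated variance.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:decay}]
Let $T\to\infty$. Then $\kappa(T)\to\kappa$, where $\kappa^2=\gamma(2-\gamma\lambda)C_1^2/(\lambda\sigma^2)$. Also $\mu(T)\to2\kappa$, $\eta_j\to\sqrt j\,\kappa$ and $r_j\to0$. By continuity it suffices to show that $\eps_J<\eps$ at these limiting values.

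In the limit, \eqref{eq:rec} gives $H_{j-1}\le\frac52\sqrt{\eta_jH_j}$: use the first term of the minimum if $H_j\le4\eta_j$, and the second otherwise. So $u_j=H_j/\kappa$ satisfies $u_{j-1}\le(\frac{25}4\sqrt j\,u_j)^{1/2}$, and
\[
u_1\le u_J^{2^{1-J}}\prod_{j\ge2}\Bigl(\frac{25}4\sqrt j\Bigr)^{2^{1-j}}\le\frac{25\sqrt3}4\,u_J^{2^{1-J}}<11\,u_J^{2^{1-J}}.
\]
The middle step is the weighted AM--GM inequality, with $\sum_{j\ge2}2^{1-j}=1$ and $\sum_{j\ge2}j2^{1-j}=3$.

Put $\beta=2\kappa^2\le\eps/23$. Then $u_J^2=4L/\beta$, so $\eps_J<\beta+11\beta(4L/\beta)^{2^{-J}}$. This bound increases with $\beta$. At $\beta=\eps/23$ it is at most $\eps$, because $(92\Lambda)^{2^{-J}}\le2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}(a)}\label{app:lba}

Put $\omega=(16/\Lambda)^{1/J}\le1/4$, and suppose that $\sigma^2<s\Delta/(32J^{3/2}\eps\omega)$. We construct losses that pass one bit from sweep to sweep.

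\paragraph{Registers.} Let $m=\lfloor k/(J+1)\rfloor\ge k/(4J)$. Form $J+1$ groups of $m$ consecutive blocks. Number them so that a sweep visits group $J$ first and group $0$ last. Pick a unit vector in each block, and let $v_g$ be $m^{-1/2}$ times their sum over group $g$. We call $w_g(x)=\langle x,v_g\rangle$ \emph{register $g$}. The registers receive independent noise, of total variance $\sigma^2t_n$ after $n$ sweeps. The two starting points are $\Delta v_0$ and $0$.

To \emph{write} a bit $\chi$ to register $j$, use the loss $-C_1\sqrt{m/k}\,\chi\,w_j(x)$ while group $j$ is active in sweep $j$. Its block gradients have norm at most $c_i$, and it adds $\chi s'T_j$ to register $j$, where
\[
s'=s\sqrt{m/k}\ge\frac{s}{2\sqrt J},\qquad\text{so that}\qquad K:=\frac{s'\Delta}{J\sigma^2}\ge16\eps\omega.
\]
We may take $\chi=\mathbf 1\{w_g(x)>\tau\}$ for any $g<j$ and any threshold $\tau$. During these steps, register $g$ still has its value from the end of sweep $j-1$. All losses not specified are zero.

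The indicators can be replaced by smooth ramps of small width. The value read equals the threshold with probability zero, so the output laws converge in total variation as the width tends to zero. It therefore suffices to violate Definition~\ref{def:ind} using indicators.

\paragraph{Relays.} A \emph{relay at stage $n$} takes an input bit and accepts or rejects. At stage $J$, it accepts exactly when the bit is $1$. At stage $n<J$, it writes the bit to register $n+1$, makes further reads and writes only among the registers above $n$, and finally tests one of these registers in the output. In both cases the input bit can be obtained by thresholding any register $g\le n$ at the end of sweep $n$. The noise in the registers used by the relay is independent of that bit. Let $a_1$ and $a_0$ be the acceptance probabilities on inputs $1$ and $0$.

Put $E_\ell=\omega^\ell L/2$. Then $E_\ell\ge8\eps\ge8$ for $\ell\le J$. Say that a relay has \emph{level $\ell$} if its stage is at most $J-\ell$ and
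\[
a_1\ge\exp\Bigl(-\tfrac12\sum_{i<\ell}E_i\Bigr),\qquad a_0\le e^{-E_\ell}a_1.
\]
The relay at stage $J$ has level $0$. Note that $\exp(-\frac12\sum_{i\ge0}E_i)\ge e^{-L/3}>2\delta$. Definition~\ref{def:ind} is violated by any event whose probability exceeds $2\delta$ from one start and is smaller by a factor of at least $2e^\eps$ from the other.

\paragraph{Extending a relay.} Take a relay of level $\ell$ at stage $n$. If $n=0$, feed it from register $0$ with threshold $\Delta/2$. The input bit identifies the starting point, and $e^{-E_\ell}\le e^{-\eps}/2$ gives a violation.

Now let $n\ge1$, so that $\ell<J$. Suppose that the feeding register is Gaussian with variance $\sigma^2t_n$ and mean either $\nu\sigma\sqrt{t_n}$ or $0$. Set $z=\sqrt{E_\ell/2}\ge2$ and use the threshold $(\nu+z)\sigma\sqrt{t_n}$. The Gaussian tail $\bar\Phi$ satisfies
\[
\bar\Phi(z)\ge\frac z{1+z^2}\frac{e^{-z^2/2}}{\sqrt{2\pi}}\ge e^{-z^2},\qquad \bar\Phi(z+\nu)\le e^{-\nu z}\bar\Phi(z).
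\]
The acceptance probabilities for the two means obey $a_1'\ge\bar\Phi(z)a_1$ and $a_0'\le\bar\Phi(z+\nu)a_1+a_0$. Hence
\begin{equation}\label{eq:relay}
a_1'\ge e^{-E_\ell/2}a_1,\qquad a_0'/a_1'\le e^{-\nu z}+e^{-E_\ell/2}.
\end{equation}

First try register $0$, for which $\nu$ equals $\nu_0:=\Delta/(\sigma\sqrt{t_n})$. If $\nu_0z\ge4\eps$, then \eqref{eq:relay} gives $a_0'/a_1'\le2e^{-4\eps}\le e^{-\eps}/2$ and $a_1'>2\delta$. This is a violation.

Otherwise let $j$ be a longest sweep among $1,\dots,n$, so that $T_j\ge t_n/J$. Write a new input bit to register $j$, and feed the old relay from that register. Then $\nu=s'T_j/(\sigma\sqrt{t_n})\ge K/\nu_0$, and
\[
\nu z\ge\frac{Kz^2}{4\eps}\ge2E_{\ell+1},\qquad \frac{E_\ell}2\ge2E_{\ell+1}.
\]
By \eqref{eq:relay}, $a_0'/a_1'\le2e^{-2E_{\ell+1}}\le e^{-E_{\ell+1}}$. We have built a relay of level $\ell+1$ at stage $j-1<n$. The stage decreases each time, so the construction ends in a violation. \qed

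\subsection{Proof of Theorem~\ref{thm:lower}(b)}\label{app:lbb}

Suppose that $\sigma^2<\gamma c_1\Delta\log^2L/(2048\eps)$. All implied constants below depend only on $\eps$ and $\Delta/(\gamma c_1)$, and $L$ is large in terms of these. Put
\[
c=\gamma c_1/\sigma,\qquad m=\lceil L^{1/5}\rceil,\qquad \Gamma=m\Delta/\sigma.
\]
Then $1/c=O(\log L)$ and $c\Gamma\log^2L\ge2048\,m\eps$.

\paragraph{The losses.} We use a single coordinate of block $1$, measured in units of $\sigma$. It is updated $T=t_J$ times. Choose losses that push it away from a moving threshold:
\[
W_{n+1}=W_n+c\,\mathrm{sgn}\bigl(W_n-\theta(n)\bigr)+Z_{n+1}.
\]
Here the $Z_n$ are independent standard Gaussians, $\mathrm{sgn}(0)=1$, $\theta(0)=0$, and
\[
\theta(t)=\tfrac c4\,t\,y(t)^2,\qquad y(t)=1+\tfrac14\max\{0,\log(t_*/t)\},\qquad t_*=\sqrt L/c^2.
\]
Let $O=\{W_T\ge\theta(T)\}$, and let $P$ and $Q$ be the laws started from $0$ and $-\Gamma$. Applying Definition~\ref{def:ind} $m$ times along the segment between these points gives
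\begin{equation}\label{eq:group}
P(O)\le e^{m\eps}\bigl(Q(O)+m\delta\bigr).
\end{equation}
To be precise, we apply it with $\mathrm{sgn}$ smoothed on an interval $(-\tau,0)$ and then let $\tau\to0$.

For $t<t_*$ we have $\theta'=\frac c4(y^2-y/2)\ge cy^2/8$ and $\theta'-\theta/t=-cy/8$. For $t>t_*$ we have $\theta'=\theta/t=c/4$. In both cases $(\theta'-\theta/t)^2\le c\theta'/8$. Since $(\theta^2/t)'=\theta'^2-(\theta'-\theta/t)^2$, it follows that
\begin{equation}\label{eq:energy}
\int_0^n\Bigl(\theta'(t)-\frac{\theta(n)}n\Bigr)^2dt=\int_0^n\Bigl(\theta'(t)-\frac{\theta(t)}t\Bigr)^2dt\le\frac{c\,\theta(n)}8.
\end{equation}

\paragraph{The event is not too rare under $P$.} Let $\Sigma_n=Z_1+\dots+Z_n$. The walk $\Sigma_n+3cn/4$ stays nonnegative forever with probability at least $\frac12(1-e^{-9c^2/8})$. To see this, condition on $Z_1\ge0$ and apply the maximal inequality to the martingale $\exp(-\frac{3c}2(\Sigma_n+3cn/4))$.

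The function $\psi(t)=\theta(t)-ct/4$ satisfies $\int_0^\infty\psi'^2=O(c^2t_*)=O(\sqrt L)$. Shifting each $Z_n$ by $\psi(n)-\psi(n-1)$ is therefore a shift of squared norm $O(\sqrt L)$. By Lemma~\ref{lem:tri},
\begin{equation}\label{eq:notrare}
P(O)\ge\Pr\bigl[\Sigma_n+cn\ge\theta(n)\text{ for all }n\le T\bigr]\ge e^{-O(\sqrt L)}.
\end{equation}

\paragraph{The event is much rarer under $Q$.} Let $\phi_n(z)=\Pr[O\mid W_n=z]$. Let $p_n$ and $\tilde p_n$ be the densities of $\cN(cn,n)$ and $\cN(-\Gamma-cn,n)$. Under $Q$ the drift is $-c$ until the first time $n$ with $W_n\ge\theta(n)$. Decomposing over this time gives
\begin{equation}\label{eq:Qup}
Q(O)\le\sum_{n=1}^T\int_{\theta(n)}^\infty\tilde p_n(z)\phi_n(z)\,dz.
\end{equation}
Under $P$ the drift is $c$ as long as the path stays at or above the threshold. Conditioned on ending at $z$ at time $n$, a Gaussian walk with constant drift has the law of $(iz/n+b_i)_{i\le n}$, where $b_i=\Sigma_i-\frac in\Sigma_n$. So for each $n\le T$,
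\begin{equation}\label{eq:Plow}
P(O)\ge\pi_n\int_{\theta(n)}^\infty p_n(z)\phi_n(z)\,dz,\qquad
\pi_n:=\Pr\Bigl[b_i\ge\theta(i)-\tfrac in\theta(n)\text{ for all }i\le n\Bigr].
\end{equation}

The increments of $b$ are exchangeable and sum to zero. Some cyclic rotation of them has nonnegative partial sums, so $\Pr[b_i\ge0\text{ for all }i\le n]\ge1/n$. Now shift $Z_i$ by $\theta(i)-\theta(i-1)-\theta(n)/n$. This shifts $b_i$ by $\theta(i)-\frac in\theta(n)$, and its squared norm is at most $c\theta(n)/8$ by \eqref{eq:energy}. Lemma~\ref{lem:tri} and the inequality $(a+b)^2\le2a^2+2b^2$ give
\[
\pi_n\ge n^{-2}e^{-c\theta(n)/8}.
\]
For $z\ge\theta(n)$ we also have
\[
\log\frac{p_n(z)}{\tilde p_n(z)}=\frac{(\Gamma+2cn)(2z+\Gamma)}{2n}\ge\frac{\Gamma\theta(n)}n+2c\theta(n).
\]
Combine these bounds with \eqref{eq:Qup} and \eqref{eq:Plow}, and use $\theta(n)\ge cn/4$:
\[
\frac{Q(O)}{P(O)}\le\sum_{n\ge1}n^2\exp\Bigl(-\frac{\Gamma\theta(n)}n-\frac{c^2n}4\Bigr).
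\]
If $n\le L^{1/4}/c^2$, then $y(n)\ge\frac1{16}\log L$, so $\Gamma\theta(n)/n\ge c\Gamma\log^2L/1024\ge2m\eps$. For larger $n$ we have $c^2n/8\ge L^{1/4}/8\ge2m\eps$. Therefore
\[
\frac{Q(O)}{P(O)}\le e^{-2m\eps}\sum_{n\ge1}n^2e^{-c^2n/8}=e^{-2m\eps}\,O(\log^6L)\le\tfrac12e^{-m\eps}.
\]
Now \eqref{eq:group} gives $P(O)\le2me^{m\eps}\delta=e^{-L+O(L^{1/5})}$, which contradicts \eqref{eq:notrare} for large $L$. \qed

\end{document}
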